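# Can Suppression Be Avoided? The Exact Price of Absent Knowledge in Key-Value Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Audits keep finding that unlearned models still hold the answers they were meant to forget. Could a better method remove them without rereading the retained data? We answer this question for linear key-value memories with random keys and bounded scale, allowing every training algorithm and every unlearning algorithm. If the forgotten answers are absent, then the cross-entropy on the retained facts that were not reread is asymptotically at least that of the Hebbian memory, which a single gradient step produces. This bound is attained. A memory that beats it by a constant leaks a constant amount of information per forgotten fact to one fixed probe. For $k$ forgotten facts and keys of dimension $d$, the barrier holds whenever training stores $o(dk)$ bits, and this order is optimal. For the minimum-norm memory we also allow the unlearned model to have any architecture. Above a sharp threshold on the number of unread facts, one query per fact recovers the forgotten answers as accurately as the model answers the unread retained questions.

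## 1 Introduction

Unlearning should remove facts from a trained model at a much lower cost than retraining. In practice the facts are usually only suppressed, and an auditor can bring them back (Deeb and Roger, 2024). Zhang, Sun and Sheng (2026) made the distinction precise. They call knowledge *absent* when the model is conditionally independent of the forgotten answers given the retained data. Their test rejects absence for every unlearned language model they examine, and they prove that gradient descent on a key-value memory reaches refusal long before deletion.

These findings concern particular methods, and they leave open whether some other cheap method could succeed. Known impossibility results do not settle this. Most require the unlearned model to resemble a retrained one, whereas absence allows any model at all, provided that it carries no information about the forgotten answers. One could also redesign training to make later removal easy.

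We determine what any such design can achieve in a key-value memory with random keys. The answer is given by the Hebbian memory, the sum of the outer products of answers and keys. It is the result of one gradient step from zero, and a fact is erased from it by subtraction. Its weakness is crosstalk between facts, which further training cancels. We prove that *making the forgotten answers absent forfeits everything that training gained after this first step*, on the retained facts that unlearning does not reread. The proof assumes nothing about how training and unlearning work, and both may use unlimited computation.

The reason is that cancelling the crosstalk of a fact writes its answer along the keys of the other facts. An unlearner who lacks those keys cannot tell which corrections belong to forgotten facts. It must keep the corrections of forgotten and unread facts in the same proportion. If it keeps them, a probe reads the forgotten answers. If it drops them, the crosstalk returns.

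For the minimum-norm memory studied by Zhang et al., the leak can be complete, even after distillation into another architecture. When the unread facts outnumber the unused dimensions and the forget set is small, an auditor can build a synthetic key for each forgotten fact without knowing its answer. The unlearner cannot distinguish this key from the key of an unread fact with the same answer. Any model that answers the unread questions therefore answers the synthetic ones.

## 2 Training, Unlearning and Absence

**Setting.** There are $N$ facts. Fact $i$ has a key $h_i\sim\mathcal N(0,I_d/d)$ and an answer $Y(i)$ that is uniform on $K\ge2$ values, and all of these are independent. Let $\mathbb V$ be the space of vectors in $\mathbb R^K$ with zero sum, which has dimension $q=K-1$. We encode answer $j$ as $v_j=\sqrt K(e_j-\mathbf 1/K)$ and write $y_i=v_{Y(i)}$. Then $y_i$ has mean zero, identity covariance on $\mathbb V$ and squared norm $q$.

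A *memory* is a linear map $W:\mathbb R^d\to\mathbb V$ from keys to centered logits (Kohonen, 1972; Meng et al., 2022). It has *scale* $\rho$ if $\|W\|_F\le\rho\sqrt d$, so that its logits on a fresh key have mean squared norm at most $\rho^2$. The cross-entropy of logits $z$ on answer $j$ is $\ell(z,j)=-\ln\operatorname{softmax}(z)_j$.

**Definition 2.1.** A *pipeline* with storage $s$ and a fixed *replay set* $S$ of facts has three stages.

1. Training maps all $N$ facts to a discrete state $\sigma$ with entropy at most $s$ nats. The state contains the weights and anything else that is kept for later.
2. The forget set $F$ is drawn uniformly among the $k$-subsets of the facts outside $S$, independently of everything before. The $u$ facts outside $F\cup S$ form the *unread set* $U$. The retained set is $R=S\cup U$.
3. Unlearning maps $\sigma$, the set $F$ and the facts in $F\cup S$ to a memory $W$.

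Both algorithms are arbitrary. They may know $S$ and share a seed that is independent of the facts. The pipeline has scale $\rho$ if $W$ always does, and its *loss* is $\mathbb E\big[\frac1u\sum_{r\in U}\ell(Wh_r,Y(r))\big]$.

Keeping a few copies of the weights at fixed precision gives $s=O(d)$. We fix $K$ and let $d\to\infty$ with $u/d\to\alpha>0$, $k\ge1$ and $N\le\bar\alpha d$ for a constant $\bar\alpha$. The replay set may contain any fixed fraction of the retained facts below one.

**Absence and audits.** Let $D_R$ consist of all keys, the sets $F,S,U$ and the retained answers. Following Zhang et al., the *hidden information* of a model $M$ is $I(M;Y_F\mid D_R)$, and the knowledge of $F$ is *absent* when it is zero. An audit predicts the forgotten answers from $M$, $D_R$ and independent randomness. Our audits are shown no forgotten answer. If $\mathrm{Acc}_F$ is the fraction of correct predictions, the chance level is $1/K$ and

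$$I(M;Y_F\mid D_R)\ \ge\ k\,\mathrm{kl}\big(\mathbb E\,\mathrm{Acc}_F\,\|\,1/K\big),\tag{1}$$

where $\mathrm{kl}$ is the binary relative entropy.

**The Hebbian loss.** The *crosstalk* that a set $J$ of facts causes on fact $r$ is

$$x_r^J=\sum_{i\in J\setminus\{r\}}\langle h_r,h_i\rangle\,y_i .$$

One gradient step from zero on the cross-entropy of $U$ gives the Hebbian memory $\gamma\sum_{i\in U}y_ih_i^\top$, where $\gamma$ is proportional to the step size. Its logits on $r\in U$ are $\gamma(\|h_r\|^2y_r+x_r^U)$. They converge in law to $\gamma(y+x)$, where $Y$ is uniform, $y=v_Y$, and $x\sim\mathcal N(0,\alpha I_{\mathbb V})$ is independent of $Y$.

We fix $\gamma=\sqrt K/\alpha$, for which $\operatorname{softmax}(\gamma(y+x))$ is the posterior of $Y$ given $y+x$. The *Hebbian loss*

$$L(\alpha)=\mathbb E\,\ell(\gamma(y+x),Y)$$

is therefore the conditional entropy of $Y$ given $y+x$. It is positive for every $\alpha>0$.

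## 3 A Barrier for Every Pipeline

**Theorem 3.1.** *For all $\rho,\delta>0$ there are a constant $c>0$ and an audit, both depending only on $K,\alpha,\bar\alpha,\rho,\delta$, with the following property for all large $d$. Every pipeline with scale $\rho$, storage $s\le c\,dk$ and loss at most $L(\alpha)-\delta$ satisfies*

$$\mathbb E\,\mathrm{Acc}_F\ge\frac1K+c\qquad\text{and}\qquad I(W;Y_F\mid D_R)\ge2c^2k .$$

The audit reads only keys and logits, so it is a probe audit in the hierarchy of Zhang et al. It splits $U$ uniformly at random into sets $P$ and $G$ with $|G|=\lfloor u/2\rfloor$. It uses a fixed bounded continuous function $\psi$ from $\mathbb V\times\{1,\dots,K\}$ to linear maps on $\mathbb V$. For $r\in P$ and $i\notin P$, it computes

$$\psi_r=\psi(x_r^P,Y(r)),\qquad \lambda=\frac1d\sum_{r\in P}\|h_r\|^2\psi_r,\qquad t_i=\sum_{r\in P}\langle h_r,h_i\rangle\,\psi_r^\top Wh_r-\lambda^\top Wh_i.\tag{2}$$

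For $f\in F$, it clips the coordinates of the score $t_f$, in a fixed orthonormal basis of $\mathbb V$, to $[-2\tau,2\tau]$. With the clipped score $\bar t_f$, it predicts answer $j$ with probability

$$\frac1K\Big(1+\frac{\langle v_j,\bar t_f\rangle}{2q\tau}\Big).\tag{3}$$

The proof chooses $\psi$ and the constant $\tau$.

As an example, take $\psi=-I$ and a memory with $Wh_i=y_i$ for all $i$. Then $t_f\approx\frac\alpha2y_f-x_f^P$, which is a noisy copy of the forgotten answer. An edit $W\mapsto W+vh_f^\top$ can set the logits on $f$ to any value. Yet it changes $t_f$ by only $o(\|v\|)$, because its effects on the two terms of the score cancel.

The proof has two parts. The first shows that a memory that beats the Hebbian loss has scores correlated with the answers on the *unread* facts in $G$. By convexity, such a memory is correlated with the descent direction of the loss at the Hebbian memory, and scores of the form (2) can approximate this direction.

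The second part transfers the correlation from $G$ to $F$. This is where storage matters, since the unlearner knows $F$ and may treat it differently. We show that the state reveals too little about the orientation of the keys in $P$ for any choice of $W$ to separate the two average correlations. Complete proofs are in Appendix A.

By Theorem 3.1, with probability at least $c/2$ the accuracy is at least $1/K+c/2$. On this event the test of Zhang et al. returns a p-value of at most $e^{-c^2k/2}$. The theorem also covers accuracy with a margin. If $W$ answers a $1-o(1)$ fraction of $U$ with a fixed positive margin, then a constant multiple of $W$ has loss below $L(\alpha)/2$.

## 4 The Barrier Is Exact

**Theorem 4.1.**

*(i) Let $\rho^2>Kq/\alpha$. There is a pipeline with scale $\rho$, storage $O(d\ln d)$ and loss at most $L(\alpha)+o(1)$ that makes the knowledge of $F$ absent.*

*(ii) Let $\bar\alpha<1$. For every $\varepsilon>0$ there are constants $\rho,C$ and, for all large $d$, a pipeline with scale $\rho$, storage $Cdk$ and loss at most $\varepsilon$ that makes the knowledge of $F$ absent.*

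Both constructions use known ideas. The first stores Hebbian sums and subtracts terms, as in Cao and Yang (2015). The second stores $O(k)$ shards and discards those that meet $F$, following Bourtoule et al. (2021). They show that neither the value $L(\alpha)$ nor the order $dk$ in Theorem 3.1 can be improved.

**Corollary 4.2.** *Let $\rho^2>Kq/\alpha$, $s/(d\ln d)\to\infty$ and $s/(dk)\to0$. Among pipelines with scale $\rho$ and storage $s$ that make the knowledge of $F$ absent, the infimum of the loss converges to $L(\alpha)$. The limit is the same if $o(k)$ nats of hidden information are allowed.*

Theorem 4.1(i) gives the upper bound, and Theorem 3.1, applied to each $\delta>0$, gives the lower bound.

The price can be large. For $K=2$ and $\alpha=1/2$, the Hebbian loss is about 0.28 bits per one-bit answer, while retraining can make the loss arbitrarily small when $\bar\alpha<1$. More generally, an absent memory of bounded scale with vanishing loss requires either storage of order $dk$ or rereading all but $o(d)$ retained facts.

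## 5 When Forgotten Facts Are as Accessible as Retained Ones

We now fix the training algorithm and remove every restriction on the output. Let $N<d$, and let $W_0$ be the minimum-norm solution of $W_0h_i=e_{Y(i)}$ for all $i$. Up to a constant factor, this is the original memory of Zhang et al., here with independent Gaussian keys.

The unlearner receives $W_0$ exactly, together with the facts in $F\cup S$. It returns an arbitrary measurable function $M$ from keys to answers or refusals. The set $F$ may be fixed in advance. Let $\mathrm{Acc}_U$ be the fraction of $r\in U$ with $M(h_r)=Y(r)$.

**Theorem 5.1.** *Let $k\to\infty$, $k/d\to\varphi\ge0$ and $(d-N)/d\to\beta>0$.*

*(i) Suppose that*

$$(\alpha+\beta+2\varphi)(\beta+\varphi)<(\alpha+\beta)(\alpha-\varphi),\tag{4}$$

*which for $\varphi=0$ reads $\alpha>\beta$. There is an audit that queries $M$ at one synthetic key per forgotten fact and satisfies*

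$$\mathbb E\,\mathrm{Acc}_F=\mathbb E\,\mathrm{Acc}_U+o(1),$$

*uniformly over all unlearners.*

*(ii) If $\varphi=0$ and $\alpha<\beta$, there are an unlearner and a constant $c>0$ such that, for all large $d$, every audit satisfies $\mathbb E\,\mathrm{Acc}_F\le\mathbb E\,\mathrm{Acc}_U-c$.*

The synthetic key for $f$ has the form

$$h_f+\sum_{r\in R}c_rh_r+h^\perp,\qquad\text{where }\sum_{r\in R}c_re_{Y(r)}=0\text{ and }h^\perp\text{ is orthogonal to all keys}.\tag{5}$$

The auditor can build it without the forgotten answers, and $W_0$ maps it to $e_{Y(f)}$. The unread keys are used to cancel every unusual correlation with the keys that the unlearner has seen, including $h_f$. Condition (4) says that this can be done within the length of an ordinary key. Rotational symmetry then makes the result look like an unread key.

By (1), an unlearner that keeps $\mathbb E\,\mathrm{Acc}_U\to1$ under (4) leaves $(1-o(1))k\ln K$ nats of hidden information, which is asymptotically all of it. This applies to gates, noise, pruning and distillation alike. It is consistent with the benefits of distillation found by Lee et al. (2025) and with Corollary 5.2 of Zhang et al., where the student is trained on the retained data. A student that is not shown the unread facts inherits the forgotten ones as accurately as it inherits the unread ones.

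## 6 Related Work

**Absence and suppression.** The definition of absence, the audits and the use of key-value memories to study suppression come from Zhang et al. (2026). Their Theorem 6.1 analyzes one algorithm with retained keys orthogonal to the forgotten keys, so that there is no crosstalk between the two sets and deletion eventually occurs. Our results cover all algorithms and identify crosstalk as the obstacle.

**Lower bounds for unlearning.** Ghazi et al. (2023), Cherapanamjeri et al. (2025) and Radić, Singhal and Sanyal (2026) bound the storage needed to reproduce retraining. Cheng, Shomorony and Zhao (2026) construct datasets on which partial information cannot determine the retrained model. Xie, Zhang and Li (2026) give minimax rates for estimating the retained regression parameter from a subsample in low dimension. Huang and Canonne (2023) and Van Waerebeke et al. (2025) bound the utility and the computation of certified unlearning.

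Our hypothesis on forgetting is much weaker than these requirements. We allow the keys to leak entirely and the answers to leak $o(1)$ nats each. Under this hypothesis we obtain the exact optimal loss on random data, together with an audit that predicts the forgotten answers. We know of no earlier result of this kind.

**Tracing attacks.** Deducing a correlation with individual records from accuracy is the idea behind fingerprinting bounds (Bun, Ullman and Vadhan, 2014; Dwork et al., 2015). Their usual statistic tests the direction of the record itself, which an unlearner knows and can remove. The score (2) ignores that direction. Our auditors know the rest of the data, like the informed adversary of Balle, Cherubin and Hayes (2022).

## 7 Conclusion

In a random key-value memory, better unlearning algorithms cannot avoid suppression while preserving the benefits of training. With modest storage, the best loss on unread facts that is compatible with absence is exactly the Hebbian loss. For a sufficiently loaded minimum-norm memory, forgotten facts remain as accessible as unread retained facts in any model that unlearning produces.

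## Limitations

The results are asymptotic and assume independent Gaussian keys and a fixed number of answers. They are not theorems about transformers, and we report no experiments. The constant in Theorem 3.1 comes from an approximation argument and is not explicit.

Theorem 3.1 needs a random forget set, since a trainer who knows $F$ can omit it. It also needs a restriction on the output, since a hash table of $O(N\ln N)$ bits supports exact erasure. The replay set is fixed, and the auditor knows it and all keys. The theorems say nothing when every retained fact is reread. The queries of Theorem 5.1 are keys and need not correspond to natural questions.

## Appendix A. Proofs

We write $H_J$ for the matrix whose columns are the keys of $J$, $H$ for the matrix of all keys, and $\operatorname{avg}_J$ for an average over $J$. Unmarked matrix norms are operator norms, and $X^+$ is the pseudoinverse of $X$. We use three standard tools.

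**(T1)** Let a $d\times n$ matrix have independent $\mathcal N(0,1/d)$ entries. Its largest singular value is at most $1+\sqrt{n/d}+t$, and its smallest is at least $1-\sqrt{n/d}-t$, each with probability at least $1-e^{-dt^2/2}$ (Davidson and Szarek, 2001).

**(T2)** Haar measure on $SO(d)$ satisfies a logarithmic Sobolev inequality with constant $O(1/d)$ (Meckes, 2019, Chapter 5). Hence a function that is 1-Lipschitz in Frobenius norm has variance $O(1/d)$. Moreover, for any law $\mu$ there is a coupling of $O\sim\mu$ with a Haar matrix $O'$ such that $\mathbb E\|O-O'\|_F^2\le C\,\mathrm{KL}(\mu\,\|\,\mathrm{Haar})/d$ (Otto and Villani, 2000).

**(T3)** Let $Z$ have the Wishart law $\mathcal W_m(n,\Gamma)$ with $n\ge m$, and let $X$ be a fixed $l\times m$ matrix of rank $l$. Then $(XZ^{-1}X^\top)^{-1}\sim\mathcal W_l(n-m+l,(X\Gamma^{-1}X^\top)^{-1})$ (Muirhead, 1982, Theorem 3.2.11).

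**Inequality (1).** Given $D_R$, the forgotten answers are independent and uniform. Their joint information with $M$ is therefore at least the sum of their individual informations with $M$. By data processing, the term for $f$ is at least $\mathrm{kl}(p_f\|1/K)$, where $p_f$ is the conditional probability of a correct prediction. Convexity of $\mathrm{kl}$ gives (1).

### Theorem 3.1

Constants $C$ depend only on $K,\alpha,\bar\alpha,\rho,\delta$, and all $o(1)$ terms are uniform over pipelines. Let $x,\xi\sim\mathcal N(0,\alpha I_{\mathbb V})$ and $Y$ be independent. Then $x_1=(x+\xi)/2$ and $x_2=(x-\xi)/2$ are independent with covariance $\frac\alpha2I$. Define

$$g_\psi(x,Y)=\mathbb E\big[\psi(x_1,Y)\,x_2\mid x,Y\big]-\frac\alpha2\,\mathbb E[\psi(x_1,Y)]\,y .$$

This function is continuous, grows at most linearly in $x$, and is linear in $\psi$. For $r\in U$, put $\omega_r=2\psi_rx_r^G$ if $r\in P$ and $\omega_r=-2\lambda y_r$ if $r\in G$. Summing (2) gives

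$$\sum_{i\in G}\langle y_i,t_i\rangle=\frac12\sum_{r\in U}\langle\omega_r,Wh_r\rangle.\tag{6}$$

Let $\bar\omega_r$ be the average of $\omega_r$ over the split $(P,G)$, with the facts and $U$ held fixed.

**Lemma A.1.** *For $r\in U$, the pair $(x_r^U,Y(r))$ converges in law to $(x,Y)$ with bounded fourth moments, and $\mathbb E\|\bar\omega_r-g_\psi(x_r^U,Y(r))\|^2\to0$.*

*Proof.* Take two independent splits, encoded by signs $\epsilon_i,\epsilon_i'$ that equal $+1$ on $P$ and $P'$ respectively. Given $h_r$, the answers and the splits, the vector

$$\big(x_r^U,\ x_r^P-x_r^G,\ x_r^{P'}-x_r^{G'}\big)=\sum_{i\in U\setminus\{r\}}\langle h_r,h_i\rangle\,(y_i,\ \epsilon_iy_i,\ \epsilon_i'y_i)$$

is a centered Gaussian. Its covariance tends to $\alpha I$ in probability, by the law of large numbers and because the averages of $\epsilon_i$, $\epsilon_i'$ and $\epsilon_i\epsilon_i'$ tend to zero. It thus converges in law to three independent Gaussians $(x,\xi,\xi')$, independent of $Y(r),\epsilon_r,\epsilon_r'$. Its fourth moments are bounded.

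For distinct $r,r'\in P$, condition on both keys and on the answers. Apart from terms of size $O(|\langle h_r,h_{r'}\rangle|)$, the vectors $x_r^P$ and $x_{r'}^P$ are jointly Gaussian with cross-covariance $O(|\langle h_r,h_{r'}\rangle|)$. This inner product tends to zero. The summands of $\lambda$ are therefore exchangeable, bounded in $L^4$ and asymptotically uncorrelated. Hence $\lambda$ is bounded in $L^4$ and tends to $\frac\alpha2\mathbb E\psi(x_1,Y)$ in probability.

With $g=g_\psi(x_r^U,Y(r))$, we have $\mathbb E\|\bar\omega_r-g\|^2=\mathbb E\langle\omega_r-g,\omega_r'-g\rangle$. The moment bounds let us pass to the limit. In the limit, $\omega_r$ and $\omega_r'$ are conditionally independent given $(x,Y)$, each with conditional mean $g_\psi(x,Y)$. So the limit is zero. ∎

**Lemma A.2.** *The function $g^*(x,Y)=e_Y-\operatorname{softmax}(\gamma(x+y))$ lies in the $L^2$ closure of the functions $g_\psi$.*

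*Proof.* Let $\zeta(x,Y)$ be square integrable, $\mathbb V$-valued and orthogonal to every $g_\psi$. It suffices to show that $\zeta$ is orthogonal to $g^*$. With $T=\mathbb E[\zeta y^\top]$, orthogonality reads

$$\mathbb E\big\langle\psi(x_1,Y),\ \zeta(x_1+x_2,Y)\,x_2^\top-\tfrac\alpha2T\big\rangle=0$$

for all bounded continuous $\psi$. Hence $\mathbb E[\zeta x_2^\top\mid x_1,Y]=\frac\alpha2T$ almost surely.

The Gaussian smoothing $w\mapsto\mathbb E\,\zeta(w+x_2,j)$ is finite and smooth, and its Jacobian is $\frac2\alpha\mathbb E[\zeta(w+x_2,j)x_2^\top]=T$. It therefore equals $Tw+c_j$ for some vector $c_j$. Gaussian smoothing is injective, by uniqueness of Laplace transforms, so $\zeta(x,j)=Tx+c_j$ almost everywhere.

It follows that $T=\mathbb E[c_Yy^\top]$. Since $\langle v_l,v_j\rangle=K\mathbf 1_{l=j}-1$, this gives $Tv_j=c_j-\mathbb Ec_Y$. Thus $\zeta=T(x+y)+\mathbb Ec_Y$ is a function of $x+y$. Finally, $\mathbb E[g^*\mid x+y]=0$ because the softmax is the posterior of $Y$. ∎

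**Lemma A.3.** *Let $(X_i)_{i\in Q}$ be fixed matrices, let $\phi$ be 1-Lipschitz and let $F$ be a uniform $k$-subset of $Q$. Then*

$$\mathbb E\sup_{\|W\|_F\le\rho\sqrt d}\big[\operatorname{avg}_F\phi(\langle W,X_i\rangle)-\operatorname{avg}_Q\phi(\langle W,X_i\rangle)\big]\le2\rho\Big(\frac dk\operatorname{avg}_Q\|X_i\|_F^2\Big)^{1/2}.$$

*Proof.* Draw $i_1,\dots,i_k$ independently and uniformly from $Q$, and let $F$ be a uniform $k$-set containing them. Then $F$ is uniform, and given $F$ each $i_l$ is uniform on $F$. By Jensen's inequality we may replace $\operatorname{avg}_F$ by the average over these draws. Symmetrization and contraction (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9) bound the result by $\frac{2\rho\sqrt d}{k}\mathbb E\|\sum_l\epsilon_lX_{i_l}\|_F$, with independent signs $\epsilon_l$. The Cauchy–Schwarz inequality gives the claim. ∎

**Step 1. The scores of unread facts reveal their answers.** By (T1),

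$$\mathbb E\operatorname{avg}_U\|Wh_r\|^2\le\rho^2d\,\mathbb E\|H_U\|^2/u\le C_1^2$$

for a constant $C_1$. By Lemma A.2, we can fix $\psi$ with $\|g_\psi-g^*\|_{L^2}\le\delta/(2C_1)$.

Let $z_r=\gamma(y_r+x_r^U)$ and $g_r^*=g^*(x_r^U,Y(r))=-\nabla\ell(z_r,Y(r))$. Convexity of $\ell$ gives

$$\langle g_r^*,Wh_r\rangle\ge\ell(z_r,Y(r))+\langle g_r^*,z_r\rangle-\ell(Wh_r,Y(r)).$$

By Lemma A.1, the first two terms on the right have expectations tending to $L(\alpha)$ and $0$. The assumption on the loss yields $\mathbb E\operatorname{avg}_U\langle g_r^*,Wh_r\rangle\ge\delta-o(1)$.

The memory does not depend on the split, so we may replace $\omega_r$ by $\bar\omega_r$ in the expectation of (6). Lemma A.1, the choice of $\psi$ and the Cauchy–Schwarz inequality give

$$\mathbb E\operatorname{avg}_G\langle y_i,t_i\rangle\ge\delta/2-o(1).\tag{7}$$

**Step 2. The state says little about the orientation of the keys in $P$.** Condition on $P$. Then $Q=F\cup G$ is fixed, and $F$ is a uniform $k$-subset of $Q$, independent of the facts, the seed and $\sigma$. In the fixed basis of $\mathbb V$, let $w_l^\top$ be the rows of $W$. The coordinates of the score are

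$$t_{i,m}=\sum_{l=1}^qw_l^\top\Lambda_{lm}h_i,\qquad\Lambda_{lm}=\sum_{r\in P}(\psi_r)_{lm}\Big(h_rh_r^\top-\frac{\|h_r\|^2}dI\Big).$$

Each $\Lambda_{lm}$ is symmetric, has trace zero and has norm at most $C\|H_P\|^2$.

Generate the keys of $P$ as $H_P=OH_0$, where $H_0$ has the law of $H_P$ and $O$ is an independent Haar matrix in $SO(d)$. The $\psi_r$ depend on these keys only through their inner products. Hence $\Lambda_{lm}=O\Lambda^0_{lm}O^\top$, where $\Lambda_{lm}^0$ is computed from $H_0$.

Let $\mathcal C$ consist of $H_0$, the keys outside $P$, all answers, the seed and $\sigma$. The matrix $O$ is independent of the collection of these variables other than $\sigma$, so $I(O;\mathcal C)\le s$. Apply (T2) to the law of $O$ given $\mathcal C$, using fresh randomness for the coupling. We obtain a Haar matrix $O'$, independent of $\mathcal C$, with

$$\mathbb E\|O-O'\|_F^2\le Cs/d.\tag{8}$$

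The set $F$ is independent of $(\mathcal C,O,O')$, and $W$ is a function of $(\mathcal C,F)$. In particular, $O'$ is independent of $(\mathcal C,F,W)$.

The event that $\|H_0\|$ and $\|H_Q\|$ are at most $2+\sqrt{\bar\alpha}$ is determined by $\mathcal C$ and fails with probability at most $2e^{-d/2}$. Since $\mathbb E\|t_i\|^2\le Cd$, setting all scores to zero outside this event changes the expectations in (7) and below by $o(1)$. We do so, and we use the same convention for the quantities defined next.

Write $t_i=t_i'+t_i''$, where $t_i'$ is the score computed with $O'\Lambda^0_{lm}O'^\top$ in place of $\Lambda_{lm}$. This matrix has conditional mean $(\operatorname{tr}\Lambda^0_{lm}/d)I=0$. Also, $t_i'$ is a $C\sqrt d$-Lipschitz function of $O'$. By (T2), for $i\in Q$,

$$\mathbb E[t_i'\mid\mathcal C,F]=0,\qquad\mathbb E\big[\|t_i'\|^2\mid\mathcal C,F\big]\le C.\tag{9}$$

Let $\Delta_{lm}=O\Lambda_{lm}^0O^\top-O'\Lambda_{lm}^0O'^\top$, so that $\|\Delta_{lm}\|\le C$ and $\|\Delta_{lm}\|_F\le C\|O-O'\|_F$. Then $t''_{i,m}=\langle W,X_{im}\rangle$, where $X_{im}$ has rows $(\Delta_{lm}h_i)^\top$. These matrices are independent of $F$. The bound on $\|H_Q\|$ gives

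$$\sum_{i\in Q}\|X_{im}\|_F^2\le C\|O-O'\|_F^2,\qquad\sum_{i\in Q}(t''_{i,m})^2\le C\|W\|_F^2\le Cd.\tag{10}$$

**Step 3. The correlation transfers to forgotten facts.** Put $\eta=\sqrt{s/(dk)}$. Since $|Q|\ge|G|\ge d/C$, (8) and (10) give $\frac dk\mathbb E\operatorname{avg}_Q\|X_{im}\|_F^2\le C\eta^2$.

Apply Lemma A.3 given $(\mathcal C,O,O')$, with $X_i=\sum_my_{i,m}X_{im}$ and $\phi(t)=-t$. The supremum in the lemma covers any dependence of $W$ on $F$, so

$$\mathbb E\big[\operatorname{avg}_Q\langle y_i,t_i''\rangle-\operatorname{avg}_F\langle y_i,t_i''\rangle\big]\le C\eta .$$

We have $\operatorname{avg}_Q-\operatorname{avg}_F=\frac{|G|}{|Q|}(\operatorname{avg}_G-\operatorname{avg}_F)$ and $|Q|/|G|\le C$. By (9), the terms $t_i'$ contribute zero to both expected averages. With (7), this yields

$$\mathbb E\operatorname{avg}_F\langle y_f,t_f\rangle\ge\delta/2-C\eta-o(1).\tag{11}$$

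**Step 4. Clipping preserves the correlation.** The function $\phi(t)=(|t|-\tau)_+$ is 1-Lipschitz and at most $t^2/(4\tau)$. By (9), $\mathbb E\operatorname{avg}_F\phi(t'_{f,m})\le C/\tau$. By Lemma A.3 and the second bound in (10), $\mathbb E\operatorname{avg}_F\phi(t''_{f,m})\le C/\tau+C\eta$. Since $|t_{f,m}-\bar t_{f,m}|\le\phi(t'_{f,m})+\phi(t''_{f,m})$, (11) gives

$$\mathbb E\operatorname{avg}_F\langle y_f,\bar t_f\rangle\ge\delta/2-C/\tau-C\eta-o(1),$$

where $C$ does not depend on $\tau$. Choose $\tau$ large and $c$ small. As $\eta\le\sqrt c$, the right side is at least $\delta/4$ for large $d$.

The numbers in (3) form a distribution, because $\sum_jv_j=0$ and $|\langle v_j,\bar t_f\rangle|\le2q\tau$. The expected accuracy is thus at least $1/K+\delta/(8Kq\tau)$. Decreasing $c$ if necessary gives the first claim. The second follows from (1) and Pinsker's inequality. ∎

### Theorem 4.1

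We use the standard bound $\frac12\ln(2\pi e(\mathbb EZ^2+1/12))$ on the entropy of an integer variable $Z$, and the fact that $\ell$ is $\sqrt2$-Lipschitz. In both constructions, an output that exceeds scale $\rho$ is replaced by zero. This preserves absence and adds at most $\ln K$ times the probability of replacement to the loss.

**(i)** Round every entry of $h_i$ to a multiple of $d^{-2}$, obtaining $\tilde h_i$. For each answer, store the sum of the rounded keys with that answer. The state has entropy $O(d\ln d)$.

Unlearning subtracts the rounded keys of $F\cup S$ and outputs $\gamma\sum_{i\in U}y_i\tilde h_i^\top$. This is a function of $D_R$, so the knowledge of $F$ is absent. It differs from the Hebbian memory by $O(d^{-1/2})$ in Frobenius norm, so its loss tends to $L(\alpha)$ by Lemma A.1. Its squared Frobenius norm divided by $d$ tends in probability to $\gamma^2q\alpha=Kq/\alpha<\rho^2$.

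**(ii)** Fix $\theta\in(0,1)$ and $\kappa>0$. Use the seed to assign the facts independently and uniformly to $J=\lceil k/\theta\rceil$ groups. Let $p_i^\top$ be row $i$ of $H^+$. For each group, store $\kappa\sum_iy_ip_i^\top$, where the sum runs over the group, after rounding each coordinate independently and without bias to an adjacent multiple of $\theta/\sqrt J$.

Before rounding, the expected squared Frobenius norms of these matrices sum to

$$\kappa^2q\,\mathbb E\|H^+\|_F^2=\frac{\kappa^2qNd}{d-N-1}=O(d).$$

The $Jqd$ stored integers thus have bounded average second moment. By concavity of the entropy bound, the storage is $O(Jd)=O(dk)$.

Unlearning adds the matrices of the groups that do not meet $F$. The result is a function of $D_R$ and the seed, so the knowledge of $F$ is absent. Before rounding, an unread fact has logits $\kappa y_r$, unless its group is discarded and its logits are zero. The latter has probability at most $\theta$. Rounding adds an error with mean squared norm at most $q\theta^2$.

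The expected squared norm of the output is $O(d)$, so for large $\rho$ it is replaced with probability at most $\theta$. The loss is at most $\ell(\kappa v_1,1)+2\theta\ln K+\sqrt{2q}\,\theta$. This is below $\varepsilon$ for large $\kappa$ and small $\theta$. ∎

### Theorem 5.1

Let $\mathcal B$ denote the facts in $F\cup S$. Let $E_1$ be the span of their keys, $E=E_1^\perp$ and $D=\dim E$. Then $D-u=d-N$ and $D/d\to\alpha+\beta$.

For $r\in U$, write $h_r=a_r+b_r$ with $a_r\in E_1$ and $b_r\in E$, and collect these parts as the columns of $A$ and $B$. Given $\mathcal B$, these are independent Gaussian matrices. Write $W_0=W_1+W_2$ for the parts acting on $E_1$ and $E$. The map $W_1$ is the minimum-norm memory of $F\cup S$, and

$$W_2=ZB^+,\qquad z_r=e_{Y(r)}-W_1a_r,\qquad\Sigma:=W_2W_2^\top=Z(B^\top B)^{-1}Z^\top,$$

where $Z$ has columns $z_r$. The input of the unlearner is equivalent to $(\mathcal B,W_2)$.

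Let $W_S$ be the minimum-norm memory of $S$, and let $Z^\circ$ have columns $e_{Y(r)}-W_Sa_r$. By (T1), $\|W_1\|_F^2$ and $\|W_S\|_F^2$ are $O_P(d)$. Given $\mathcal B$, the columns of $Z$ are independent, with second moment matrix at least $I/K$ and fourth moments $O_P(1)$. The same holds for $Z^\circ$. Hence $ZZ^\top$ and $Z^\circ Z^{\circ\top}$ have norm $O_P(d)$ and, with probability tending to one, are at least $uI/(2K)$.

**Lemma A.4.** *Fix $r\in U$. Replace $(Y(r),a_r,\|b_r\|)$ by a copy that has the same law given $\mathcal B$ and is conditionally independent of $\Sigma$. This changes the joint law of the triple, $\mathcal B$ and $\Sigma$ by $o(1)$ in total variation.*

*Proof.* Put $\nu=D-u+K$, and let $\Xi$ have the law of $(\mathcal W_K(\nu,I)/\nu)^{-1}$. Its density is proportional to $(\det\Xi)^{-(\nu+K+1)/2}e^{-\nu\operatorname{tr}\Xi^{-1}/2}$. The ratio of this density at $I+X/\sqrt\nu$ to its value at $I$ tends locally uniformly to $e^{-\operatorname{tr}X^2/4}$. The variables $\sqrt\nu(\Xi-I)$ are tight by the central limit theorem, so they converge in total variation to a nondegenerate Gaussian on symmetric matrices. Affine maps tending to the identity change this Gaussian by $o(1)$ in total variation. Therefore, for deterministic $J$ and symmetric $J'$,

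$$J-I=o(\nu^{-1/2}),\ \ J'=o(\nu^{-1/2})\quad\Longrightarrow\quad\mathrm{TV}(J\Xi J^\top+J',\ \Xi)\to0.\tag{12}$$

For $i\in U\setminus\{r\}$, write $b_i=\theta_ib_r+\tilde b_i$ with $\tilde b_i\perp b_r$, and put $\tilde z_i=z_i-\theta_iz_r$. Splitting $W_2$ along $b_r$ and its orthogonal complement gives

$$\Sigma=z_rz_r^\top/\|b_r\|^2+\tilde Z(\tilde B^\top\tilde B)^{-1}\tilde Z^\top .$$

Condition on $\mathcal B$, all answers, $A$, $b_r$ and the $\theta_i$. By (T3), the second term has the law of $\frac d\nu\tilde\Psi^{1/2}\Xi\tilde\Psi^{1/2}$, where $\tilde\Psi=\tilde Z\tilde Z^\top$.

Let $\Psi=\sum_{i\ne r}z_iz_i^\top$, whose eigenvalues are of order $d$ in probability. Given $b_r$, the $\theta_i$ are independent centered Gaussians of variance $1/(d\|b_r\|^2)$, independent of $Z$. So $\sum_i\theta_iz_i$, $\sum_i\theta_i^2$ and $z_r$ are $O_P(1)$, which gives $\tilde\Psi-\Psi=O_P(1)$.

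The map $X\mapsto\frac\nu d\Psi^{-1/2}X\Psi^{-1/2}$ thus sends $\Sigma$ to a variable with the conditional law of $J\Xi J^\top+J'$, where $J=\Psi^{-1/2}\tilde\Psi^{1/2}=I+O_P(1/d)$ and $J'=O_P(1/d)$. By (12), we can replace $\Sigma$ by $\frac d\nu\Psi^{1/2}\Xi\Psi^{1/2}$, with a fresh $\Xi$, at a cost of $o(1)$ in total variation. Given $\mathcal B$, this matrix is independent of the triple. We may now replace the triple by a fresh copy and then restore $\Sigma$, at a further cost of $o(1)$. ∎

**(i) The synthetic key.** Fix $f\in F$. The auditor draws $a\sim\mathcal N(0,I_{E_1}/d)$ and a radius $n$ with $n^2\sim\chi^2_D/d$. Given $\mathcal B$, they are independent of each other and of everything else, and $(a,n)$ has the law of $(a_r,\|b_r\|)$.

Consider the affine space of $b\in E$ for which $c=H^+(a+b)$ satisfies $c_F=e_f$ and $\sum_{r\in R}c_re_{Y(r)}=0$. The auditor picks $b$ uniformly among the points of norm $n$ in this space and predicts $M(a+b)$. If there is no such point, the construction fails and the auditor guesses. No forgotten answer is used. On success, $a+b$ has the form (5), so

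$$W_2b=e_{Y(f)}-W_1a.\tag{13}$$

**The construction succeeds with probability tending to one.** Let $\Pi$ project onto the $k$-dimensional space $E_1\cap\operatorname{span}(H_S)^\perp$. The coefficients satisfy $c_U=B^+b$ and $H_Fc_F+H_Sc_S+Ac_U=a$. The two constraints are therefore equivalent to

$$\Pi A\,c_U=\Pi(a-h_f),\qquad Z^\circ c_U=W_S(h_f-a).$$

Write this system of $k+K$ equations as $Xc_U=\vartheta$. Given $\mathcal B$, the pair $(X,\vartheta)$ is independent of $B$. The matrix $X$ has full row rank with probability tending to one. By (T3), the smallest admissible $b$ has squared norm

$$\vartheta^\top\big(X(B^\top B)^{-1}X^\top\big)^{-1}\vartheta\ \overset{\text{law}}{=}\ \|X^+\vartheta\|^2\,\chi^2_{D-u+k+K}/d.\tag{14}$$

Decompose $X^+\vartheta=c_0+c_1$, with $c_0=(Z^\circ)^+W_S(h_f-a)$ and $c_1\in\ker Z^\circ$. Since $W_S(h_f-a)=O_P(1)$, we have $\|c_0\|=O_P(d^{-1/2})$. The vector $c_1$ is the shortest solution in $\ker Z^\circ$ of

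$$\Pi Ac_1=w,\qquad w=\Pi(a-h_f)-\Pi Ac_0 .$$

The norm $\|\Pi h_f\|$ is the distance from $h_f$ to $\operatorname{span}(H_S)$, so its square tends to $\alpha+\beta+\varphi$. Also $\|\Pi a\|^2\to\varphi$, $\langle\Pi a,h_f\rangle\to0$ and $\|\Pi Ac_0\|\to0$ in probability. Hence $\|w\|^2\to\alpha+\beta+2\varphi$.

Given $\mathcal B$, the matrix $\Pi A$ is independent of $(Z^\circ,a)$, because $W_S\Pi=0$. Its restriction to $\ker Z^\circ$ is thus a $k\times(u-K)$ Gaussian matrix, and it is independent of $w$ because $c_0\perp\ker Z^\circ$. By (T3), $\|c_1\|^2$ has the law of $d\|w\|^2/\chi^2_{u-K-k+1}$. Condition (4) implies $\alpha>\varphi$, so (14) tends in probability to

$$\frac{(\alpha+\beta+2\varphi)(\beta+\varphi)}{\alpha-\varphi}.$$

By (4), this is smaller than the limit $\alpha+\beta$ of $n^2$. The affine space has dimension $D-k-K>0$, so it contains points of norm $n$ with probability tending to one.

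**Synthetic and unread keys are answered alike.** Given $\mathcal B$, consider a pair $(W_2,b)$ with

$$W_2W_2^\top=\Sigma,\qquad W_2b=e_j-W_1a,\qquad\|b\|=n.$$

These data fix the Gram matrix of $b$ and the rows of $W_2$. They therefore fix the pair up to an orthogonal map of $E$. Let $\Phi(\mathcal B,j,a,n,\Sigma)$ be the probability that $M(a+Ob)=j$ when the unlearner receives $(\mathcal B,W_2O^\top)$ and $O$ is a Haar orthogonal map of $E$. This does not depend on the choice of pair. Set $\Phi=0$ if no pair exists.

Replacing $B$ by $OB$ preserves the law of the facts. It maps $W_2$ to $W_2O^\top$, maps $b_r$ to $Ob_r$, and rotates the auditor's set of admissible points by $O$. Using (13) and $W_2b_r=z_r$, we obtain

$$\mathbb P\big(M(h_r)=Y(r)\big)=\mathbb E\,\Phi(\mathcal B,Y(r),a_r,\|b_r\|,\Sigma),$$

$$\mathbb P(\text{the prediction for }f\text{ is correct})=\mathbb E\,\Phi(\mathcal B,Y(f),a,n,\Sigma)+o(1).$$

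Put $\Phi_j=\mathbb E[\Phi(\mathcal B,j,a,n,\Sigma)\mid\mathcal B]\in[0,1]$, and let $\pi_j$ be the frequency of answer $j$ in $F$. The first identity and Lemma A.4 give $\mathbb E\,\mathrm{Acc}_U=\mathbb E\sum_j\Phi_j/K+o(1)$. The second gives $\mathbb E\,\mathrm{Acc}_F=\mathbb E\sum_j\pi_j\Phi_j+o(1)$. The two main terms differ by at most $\mathbb E\sum_j|\pi_j-1/K|\le\sqrt{K/k}\to0$. None of the error bounds depends on the unlearner. ∎

**(ii)** Let $\Gamma$ be a map from $E$ to $\mathbb R^K$ with independent standard Gaussian entries, extended by zero on $E_1$. The unlearner returns the function that selects the largest coordinate of $(W_S+W_2+\Gamma)h$. Let $p(t)$ be the probability that the first coordinate of $\mathcal N(\sqrt t\,e_1,I_K)$ is the largest. This function is continuous and strictly increasing.

On an unread key the logits are $e_{Y(r)}-(W_1-W_S)a_r+\Gamma b_r$. The map $W_1-W_S=W_1\Pi$ sends $\Pi h_f$ to $e_{Y(f)}-W_Sh_f$ for each $f\in F$. These images have total squared norm $O_P(k)$, and $\|(\Pi H_F)^+\|=O_P(1)$ by (T1). Thus $\|W_1-W_S\|_F^2=O_P(k)$, and the middle term of the logits tends to zero because $k=o(d)$. Since $\|b_r\|^2\to\alpha+\beta$,

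$$\mathbb E\,\mathrm{Acc}_U\to p\Big(\frac1{\alpha+\beta}\Big).$$

To bound any audit on $f$, give it the matrix $W_2+\Gamma$, all keys and all answers except $Y(f)$. Let $p_f^\top$ be row $f$ of $H_{F\cup S}^+$. After subtracting known terms, the audit sees $\Gamma-e_{Y(f)}\,p_f^\top AB^+$. Its best success probability is $p(\|p_f^\top AB^+\|^2)$.

By (T3) and the conditional independence of $A$ and $B$, the following limits hold in probability:

$$\|p_f\|^2\to\frac1{\alpha+\beta},\qquad\|p_f^\top A\|^2\to\frac\alpha{\alpha+\beta},\qquad\|p_f^\top AB^+\|^2\to\frac{\alpha}{\beta(\alpha+\beta)}.$$

For $\alpha<\beta$, the last limit is smaller than $1/(\alpha+\beta)$. Strict monotonicity of $p$ gives the claim. ∎
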